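# A One-Slot Proof of Factor-Two Optimality for Age of Information with Correlated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Tripathi and Modiano on monitoring correlated sources: the optimal stationary randomized policy and the associated max-weight policy both achieve a weighted-sum average Age of Information (AoI) within a factor of two of optimal. As in their model, at most one source transmits per time-slot, update contents are independent over time, and the scheduler decides before seeing the current contents. The usual analysis of inter-delivery times and limiting frequencies is replaced by one derivative and a one-slot inequality for a square. The bounds hold both in expectation and almost surely. The same proof covers updates that remove only a fraction of the age.

## 1 Introduction

A base station that monitors many sources over a shared channel must decide which source to hear in each time-slot. Age of Information measures the result by recording, for each source, how old the base station's knowledge is. When sources are correlated, one transmission can refresh several ages at once.

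Tripathi and Modiano [1] introduced a model of this situation. Their main result [1, Theorems 3 and 5] is that two policies are factor-2 optimal: the best stationary randomized policy, and a max-weight policy built from it.

The difficulty lies in bounding the cost of an *arbitrary* policy from below. The proof in [1, Appendix C] cuts each sample path into inter-delivery intervals, expresses average AoI through their empirical moments, and discards the variance. It then computes each delivery rate in two ways and optimizes over transmission frequencies. The limits involved are assumed to exist.

We show that none of these steps is needed. Let $a_i$ be the mean age of source $i$ under the best randomized policy. Whatever policy is actually used, the lower bound follows by summing the one-slot change of $\sum_i w_i(A_i(t)-1-a_i)^2$. In Sec. 2, we describe the model. In Sec. 3, we prove three lemmas of a few lines each and state the guarantees. In Sec. 4, we discuss fractional correlation. The result in expectation uses no probabilistic limit theorem, and the almost-sure statements need only textbook strong laws.

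Factor-2 guarantees of this type go back at least to periodic scheduling [2]. The interval argument appears in [3, Theorem 6] and remains in use in recent work [4]. Cohen et al. [5, Theorem 3.3] prove a factor of two for memoryless scheduling of subset tests, the analogue of a correlation matrix with entries in $\{0,1\}$. Their proof is brief, but it takes the per-element lower bound as known and considers only schedules with limiting frequencies. Talak, Karaman and Modiano [6] obtain the factor of two under general interference constraints.

Closest to our method are the identities in [7, Lemmas 1 and 2] for the time-averages of age peaks and squared age peaks, again for policies with limiting frequencies. Our square can be viewed as a one-slot combination of those identities. Building a potential from the dual solution of a relaxation is also an established idea; see, for example, [8]. Our Lemma 1 is the first-order optimality condition, whose equality case appears in [1, Theorem 2]. Our Lemma 3 is the linear drift argument of [1, Appendix E], used earlier for uncorrelated sources in [9].

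The step that we have not found in earlier work is to center the square in advance, using the optimal randomized policy. The optimality condition then applies separately in every slot, and the terminal term has the right sign to be dropped. No long-run property of the competing policy has to be established or assumed.

## 2 System Model

There are $N$ sources with weights $w_i>0$. The variable $X_{ji}(t)\in[0,1]$ describes how much information source $j$ holds about source $i$ in slot $t$. The matrices $\mathbf X(t)$ are i.i.d. over time, with $\mathbb E[X_{ji}(t)]=p_{ji}$. The main model of [1] is the *Bernoulli model*, in which $X_{ji}(t)\in\{0,1\}$. We assume that for each $i$ some $p_{ji}$ is positive, since otherwise every policy has infinite cost.

Let $u_j(t)\in\{0,1\}$ indicate that source $j$ transmits, with $\sum_j u_j(t)\le 1$. Let $\mathcal F_t$ be the history of $\mathbf u$ and $\mathbf X$ before slot $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A policy may randomize and may use the whole history. As in the analysis of [1], it cannot see the current contents: $\mathbf X(t)$ is independent of the pair $(\mathcal F_t,\mathbf u(t))$.

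### 2.1 Age of Information

The information delivered about source $i$ in slot $t$ is $D_i(t)=\sum_j u_j(t)X_{ji}(t)\in[0,1]$. By independence,

$$\mathbb E_t[D_i(t)]=\sum_j \mathbb E_t[u_j(t)]\,p_{ji}.\tag{1}$$

The ages start from fixed positive integers and evolve as

$$A_i(t+1)=1+\big(1-D_i(t)\big)A_i(t).\tag{2}$$

In the Bernoulli model, a delivery resets the age to 1, and otherwise the age grows by 1. Since $1\le A_i(t)\le A_i(1)+t$, all finite-horizon expectations below are finite.

### 2.2 Goal

Define

$$S(t)=\sum_i w_iA_i(t),\qquad J_T=\frac1T\sum_{t=1}^T S(t),\qquad W=\sum_i w_i.$$

The goal in [1] is to minimize $\limsup_{T\to\infty}J_T$. We treat both this sample-path cost and the expected cost $\limsup_{T\to\infty}\mathbb E[J_T]$.

## 3 Scheduling Policies

In Sec. 3.1, we use the optimal randomized policy to derive a drift inequality that every policy obeys. In Sec. 3.2, we pair it with the drift inequality for max-weight and state the guarantees.

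### 3.1 Stationary Randomized Policies

A stationary randomized policy $\boldsymbol\pi$ selects source $j$ with probability $\pi_j$, independently in each slot. Put $r_i(\boldsymbol\pi)=\sum_j\pi_jp_{ji}$. By (1) and (2),

$$\mathbb E[A_i(t+1)]=1+\big(1-r_i(\boldsymbol\pi)\big)\mathbb E[A_i(t)],$$

so $\mathbb E[A_i(t)]\to1/r_i(\boldsymbol\pi)$, where $1/0=\infty$. An optimal stationary randomized policy $\boldsymbol\pi^*$ is therefore any minimizer of

$$F(\boldsymbol\pi)=\sum_i\frac{w_i}{r_i(\boldsymbol\pi)}\qquad\text{subject to }\ \pi_j\ge0,\ \ \sum_j\pi_j\le1.$$

The minimum is attained and finite, because $F$ is lower semicontinuous on a compact set and finite at the uniform distribution. Fix a minimizer and set

$$a_i=\frac1{r_i(\boldsymbol\pi^*)},\qquad C=F(\boldsymbol\pi^*)=\sum_iw_ia_i.$$

The first lemma says that shifting probability toward one source cannot improve $\boldsymbol\pi^*$.

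**Lemma 1.** *For every source $j$, we have $\sum_i w_ia_i^2p_{ji}\le C$.*

*Proof.* Let $\mathbf e_j$ be the $j$-th unit vector. The segment from $\boldsymbol\pi^*$ to $\mathbf e_j$ is feasible, so

$$0\le\frac{d}{d\varepsilon}F\big((1-\varepsilon)\boldsymbol\pi^*+\varepsilon\mathbf e_j\big)\Big|_{\varepsilon=0}
=\sum_iw_ia_i^2\Big(\frac1{a_i}-p_{ji}\Big)=C-\sum_iw_ia_i^2p_{ji}.\qquad\square$$

Now run an arbitrary policy, keeping the constants $a_i$ fixed, and define

$$Q(t)=\sum_iw_i\big(A_i(t)-1-a_i\big)^2,\qquad H(t)=\sum_iw_ia_i^2D_i(t).$$

The next lemma replaces the analysis of inter-delivery times.

**Lemma 2.** *Under every policy,*

$$Q(t+1)-Q(t)\le 2S(t)-2C-W+H(t),\qquad\text{and}\qquad \mathbb E_t[H(t)]\le C.$$

*Proof.* By (2), the number $A_i(t+1)-1-a_i$ is the average of $A_i(t)-a_i$ and $-a_i$, with weights $1-D_i(t)$ and $D_i(t)$. Since the square is convex and $1-D_i(t)\le1$,

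$$\big(A_i(t+1)-1-a_i\big)^2\le\big(A_i(t)-a_i\big)^2+a_i^2D_i(t).\tag{3}$$

Subtracting $(A_i(t)-1-a_i)^2$ from both sides leaves $2A_i(t)-2a_i-1+a_i^2D_i(t)$ on the right. Multiplying by $w_i$ and summing gives the first claim. By (1) and Lemma 1,

$$\mathbb E_t[H(t)]=\sum_j\mathbb E_t[u_j(t)]\sum_iw_ia_i^2p_{ji}\le C.\qquad\square$$

In the Bernoulli model, (3) can be checked at a glance. It is an equality when there is no delivery, and its left side is $a_i^2$ when there is one.

### 3.2 Max-Weight Policy

The max-weight policy $\boldsymbol\pi^{mw}$ of [1] minimizes the expected one-slot drift of

$$L(t)=\sum_iw_ia_iA_i(t).$$

By (1) and (2), this drift is

$$\mathbb E_t[L(t+1)-L(t)]=C-\sum_j\mathbb E_t[u_j(t)]\sum_ip_{ji}w_ia_iA_i(t).\tag{4}$$

Thus $\boldsymbol\pi^{mw}$ schedules a source $j$ that maximizes $\sum_ip_{ji}w_ia_iA_i(t)$. (The index formula in [1] is printed with an argmin, but the defining drift minimization gives the argmax.)

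**Lemma 3.** *Under both $\boldsymbol\pi^*$ and $\boldsymbol\pi^{mw}$, we have $\mathbb E_t[L(t+1)-L(t)]\le C-S(t)$.*

*Proof.* With $\mathbb E_t[u_j(t)]=\pi_j^*$, the right side of (4) equals $C-S(t)$, because $a_i\sum_j\pi_j^*p_{ji}=1$. At the same ages, the max-weight choice makes it no larger. $\square$

Summing Lemmas 2 and 3 over time gives both factor-2 guarantees at once.

**Theorem 1.** *Consider the model of Sec. 2.*

*(a) Under $\boldsymbol\pi^*$, and under $\boldsymbol\pi^{mw}$ with any tie-breaking,*

$$\mathbb E[J_T]\le C+\frac{L(1)}T\ \text{ for all }T,\qquad \limsup_{T\to\infty}J_T\le C\ \text{ almost surely.}$$

*(b) Under every policy,*

$$\mathbb E[J_T]\ge\frac{C+W}2-\frac{Q(1)}{2T}\ \text{ for all }T,\qquad \liminf_{T\to\infty}J_T\ge\frac{C+W}2\ \text{ almost surely.}$$

*In particular, the long-run costs of $\boldsymbol\pi^*$ and $\boldsymbol\pi^{mw}$ are at most twice that of any policy, both in expectation and almost surely.*

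*Proof.* See Appendix A. $\square$

A standard example (see [5, Lemma 3.2]) shows that the constant in (b) is sharp. If $p_{ii}=1$, all other $p_{ji}$ vanish, and $w_i=1/N$, then $C=N$ and $W=1$. Round-robin has cost exactly $(N+1)/2$.

The guarantees in [1] are written in terms of the per-source averages

$$\bar A_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^TA_i(t).$$

When these are limits, as the proofs in [1] assume, $\sum_iw_i\bar A_i=\lim_T J_T$, and Theorem 1 already gives those statements. For completeness, we also derive them without that assumption.

**Corollary 1** ([1, Theorems 3 and 5]). *Consider the Bernoulli model, and let max-weight break ties by a fixed, possibly randomized, rule that depends only on the current ages. Let $\bar A_i^*$, $\bar A_i^{mw}$ and $\bar A_i^{\sigma}$ be the average ages under $\boldsymbol\pi^*$, $\boldsymbol\pi^{mw}$ and an arbitrary policy $\sigma$, such as an optimal one. Almost surely,*

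$$\max\Big\{\sum_iw_i\bar A_i^*,\ \sum_iw_i\bar A_i^{mw}\Big\}\le C\le2\sum_iw_i\bar A_i^{\sigma}-W.$$

*Proof.* See Appendix B. $\square$

## 4 Robustness

In [1, Sec. 5], the authors also consider $X_{ji}(t)\in[0,1]$, including the constant case $X_{ji}(t)=p_{ji}$. They prove that the expected cost of a stationary randomized policy depends only on the means $p_{ji}$, and they study max-weight in these models by simulation.

A fractional delivery does not reset the age to 1, so the decomposition into inter-delivery intervals does not apply directly. Inequality (3) needs only $0\le D_i(t)\le1$. For this reason, Theorem 1 gives factor-2 optimality of both policies in all these models with no additional argument. It also allows arbitrary dependence among the entries of $\mathbf X(t)$ within a slot.

## 5 Conclusion

We proved the factor-2 guarantees of [1] by adding a single quadratic inequality to the known linear drift argument. Together with the first-order condition for $\boldsymbol\pi^*$, it bounds every competing policy slot by slot. The argument relies on the scheduler not seeing the current update contents, and it treats only costs that are linear in age. A natural next question is whether other convex potentials give equally short proofs for nonlinear costs.

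## A Proof of Theorem 1

Sum Lemma 3 and the first inequality of Lemma 2 over $t=1,\dots,T$, and use $Q(T+1)\ge0$. This gives

$$TJ_T\le TC-\sum_{t=1}^T\mathbb E_t[L(t+1)-L(t)]\qquad\text{under }\boldsymbol\pi^*\text{ and }\boldsymbol\pi^{mw},\tag{5}$$

$$2TJ_T\ge T(2C+W)-Q(1)-\sum_{t=1}^TH(t)\qquad\text{under every policy.}\tag{6}$$

**In expectation.** The sum in (5) has mean $\mathbb E[L(T+1)]-L(1)\ge-L(1)$. The sum in (6) has mean at most $TC$, by Lemma 2. This proves both bounds on $\mathbb E[J_T]$.

**Almost surely.** We use the martingale strong law [10, Theorem 2.18] in the following form: if $Y_t$ is $\mathcal F_{t+1}$-measurable and $\sup_t\mathbb E[Y_t^2]<\infty$, then

$$\sum_{t=1}^T\big(Y_t-\mathbb E_t[Y_t]\big)=o(T)\quad\text{almost surely.}$$

Since $H(t)$ is bounded, the sum in (6) is almost surely at most $TC+o(T)$. This proves (b).

For (a), put $\rho=1/\max_ia_i\in(0,1]$, so that $S(t)\ge\rho L(t)$. By (2), we have $0\le L(t+1)\le L(t)+C$. Combining this with Lemma 3 gives

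$$\mathbb E_t[L(t+1)^2]\le\big(L(t)+C\big)\big((1-\rho)L(t)+C\big)\le\Big(1-\frac\rho2\Big)L(t)^2+C^2\Big(1+\frac2\rho\Big),$$

where the last step uses $2Cx\le\rho x^2/2+2C^2/\rho$. Hence $\sup_t\mathbb E[L(t)^2]<\infty$, and the strong law applies to $Y_t=L(t+1)-L(t)$. Almost surely, the sum in (5) is therefore

$$L(T+1)-L(1)+o(T)\ge-L(1)+o(T).$$

This proves (a). $\square$

## B Proof of Corollary 1

The right inequality follows from Theorem 1(b), since $\sum_iw_i\bar A_i^\sigma\ge\liminf_TJ_T$ under $\sigma$. For the left inequality, by Theorem 1(a) it suffices to show that each per-source average converges under $\boldsymbol\pi^*$ and $\boldsymbol\pi^{mw}$.

Under either policy, the age vector is a time-homogeneous Markov chain on a countable set. We use the ergodic theorem for such chains [11, §I.15]. Almost surely, each state that is not positive recurrent is visited with limiting frequency zero. On the event that a positive recurrent state is visited, the time-average of any given nonnegative function converges almost surely in $[0,\infty]$.

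By Theorem 1(a), the chain almost surely spends asymptotically at least half its time in the finite set $\{\mathbf A:\sum_iw_iA_i\le2C\}$. It must therefore visit a positive recurrent state. So each per-source average converges, and $\sum_iw_i\bar A_i=\lim_TJ_T\le C$. $\square$
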